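# On the Decoding Delay of Sparse Network Coding at Vanishing Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Network Coding (SNC) lets a receiver decode some source packets early, usually at the price of extra transmissions. We ask how much of this benefit survives when the price must be negligible. The setting is a single link, a fixed finite field, Gaussian elimination, and a generation size $n\to\infty$. Coded packets have uniformly random supports and coefficients, and the sender tunes their weights. Among schemes that finish after $n+o(n)$ transmissions on average, we prove that the least Average Decoding Delay (ADD) is $(\alpha+o(1))n$, where $\alpha\approx0.8811$ is an explicit constant independent of the field. For weights chosen before transmission, we find a threshold at $\sqrt n$ extra packets. With $o(\sqrt n)$ of them the ADD is $(1-o(1))n$, as for dense coding, while any budget of larger order than $\sqrt n$ permits the full gain. If the sender may make one adaptive switch, any budget tending to infinity suffices.

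## I. Introduction

In Random Linear Network Coding (RLNC), every coded packet is a uniformly random combination of $n$ source packets [2]. On average, fewer than $n+2$ coded packets deliver the generation, but almost nothing can be decoded until the end. Sparse Network Coding (SNC) combines only a few source packets at a time, so that some can be decoded earlier. Tunable SNC changes the sparsity during the transmission [3].

Sehat and Pahlavani [1] measure a tuning scheme by its Average Decoding Delay (ADD) and its average number of transmissions. They propose a precomputed schedule intended to minimize both. For $n=32$ and $64$, they report an ADD about 21% below that of RLNC, with 1–1.5% more transmissions. Their analysis uses *constrained* SNC, in which each packet has a prescribed number of non-zero coefficients.

This raises a question that, to our knowledge, has not been studied: **how far can tuning lower the ADD if it may not lower the throughput?**

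One might expect no gain at all. Once a positive fraction of the generation is decoded, a sparse packet falls inside the decoded set with positive probability and is wasted. However, Gaussian elimination can decode a large fraction almost at once. A sender who turns to dense packets at that moment keeps the early gain and wastes almost nothing.

This paper makes the following contributions, all for constrained SNC over a fixed field as $n\to\infty$.

1. We prove that every scheme with $o(n)$ expected extra transmissions has ADD at least $(\alpha-o(1))n$, even if it chooses its weights adaptively. Here
$$\alpha=1-\tfrac12x_*(1-x_*)\approx0.8811,$$
and $x_*\approx0.6104$ is the root in $(0,1)$ of $4x+4(1-x)\ln(1-x)=2x^2+x^3$.
2. We attain this bound with a vanishing fraction of weight-one packets, followed by packets of weights three and two, and then dense packets. A precomputed schedule needs any overhead budget of larger order than $\sqrt n$. A scheme with one adaptive switch needs any budget tending to infinity.
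3. We prove that the scale $\sqrt n$ is necessary: every precomputed schedule with overhead $o(\sqrt n)$ has ADD $(1-o(1))n$.
4. We show that at overhead $o(n)$ the gain disappears if the weights are not tuned, or if the coefficients of each packet are drawn independently.

Section II discusses related work, and Section III defines the model. Section IV relates partial decoding to wasted packets. Section V gives the lower bound and the tuning scheme. Section VI collects the results, and Section VII concludes.

## II. Related Work

Partial decoding was computed exactly for RLNC in [5], and modeled for SNC in [1], [4]. These works give no asymptotic limit on what tuning can achieve.

For rateless codes, growth codes [6] increase the weight over time to speed up early recovery. Sanghavi [7] bounded the intermediate performance of the peeling decoder, and observed that capacity-achieving degree distributions recover almost nothing early. More recently, the asymptotic lower bound $\pi n/4$ on the expected recovery time of a symbol was proved for peeling [8] and for optimal decoding [9]. These two bounds concern identically distributed packets of bounded weight and place no constraint on the completion time. Thus they do not address our question.

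The sudden decoding that we exploit is known in random linear systems as freezing at the XORSAT threshold [11], [12]. Mixtures of weights two and three were studied with methods of statistical physics in [13], and the scaling window for a single weight in [14]. Our $\sqrt n$ lower bound applies to arbitrary mixtures, including unbounded weights.

We borrow four tools. The rank formula is due to Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [10]. Bounding the decoded fraction by appending weight-one rows is done in [9]. The use of such rows to remove short linear relations comes from [10], [15]. The idea that $o(\sqrt n)$ rows planted on untouched columns cannot be detected appears in [11].

The rank formula has an $o(n)$ error, so by itself it cannot resolve the overheads considered here. Theorems 1 and 2 supply the finer estimates.

## III. Problem Statement

A sender transmits combinations of $n$ source packets over an error-free link. The field $GF(q)$ is fixed. We identify a coded packet with its coefficient vector, which has one of the following *types*.

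- A packet of **weight** $d$, where $1\le d\le(1-1/q)n$, has a uniformly random support of size $d$ and independent uniform non-zero coefficients on it. This is the constrained SNC of [1].
- A **dense** packet is uniform on $GF(q)^n$, as in RLNC.

A *scheme* chooses the type of each packet, possibly at random and possibly as a function of all earlier packets. Given its type, the packet is drawn afresh. A scheme is *precomputed* if the whole type sequence is chosen before any packet is drawn. The sender never chooses the supports, so systematic coding is outside the model.

For a matrix $M$ with $n$ columns, column $v$ is *decoded* if $e_v\in\mathrm{Row}(M)$. Let $z(M)$ be the fraction of decoded columns. The *waste* $R(M)$ is the number of rows minus the rank. Neither quantity decreases when rows are added. We write $M+M'$ for the matrix containing the rows of both.

Let $M_m$ consist of the first $m$ packets, let $z_m=z(M_m)$, and let $T$ be the first time at which the rank is $n$. The *overhead* is $E[T]-n=E[R(M_T)]$. The ADD is the expected decoding time of a uniformly chosen source packet:
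$$\mathrm{ADD}=\sum_{m\ge0}E[1-z_m].$$
If the overhead is at most $b$, then for every $m_0\le n$,
$$n-\sum_{m<n}E[z_m]\;\le\;\mathrm{ADD}\;\le\;n+b-(n-m_0)E[z_{m_0}].\tag{1}$$
From any state, finishing with dense packets adds expected waste at most $\sum_{r\ge1}1/(q^r-1)<2$.

Throughout, "whp" means with probability tending to one. We use McDiarmid's and Azuma's inequalities and the Efron–Stein variance bound in their standard forms.

## IV. Probability Analysis

The *weight polynomial* of a matrix with row weights $d_1,d_2,\dots$ is $\Lambda(u)=\frac1n\sum_iu^{d_i}$. Define
$$H(u)=u+(1-u)\ln(1-u)=\sum_{d\ge2}\frac{u^d}{d(d-1)},\qquad \rho(\Lambda)=\max_{0\le u\le1}\{\Lambda(u)-H(u)\}.$$
We first state two tools.

**The rank formula.** Suppose that the rows of $M$ are independent, with prescribed weights at most a constant $W$, and that the weight polynomial converges to $\Lambda$. Then
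$$\frac{E[\mathrm{rank}\,M]}{n}\to1+\Lambda(1)-\max_{0\le u\le1}\Big\{e^{-\Lambda'(u)}+\Lambda(u)+(1-u)\Lambda'(u)\Big\}.\tag{2}$$
This is [10, Theorem 1.1], in the independent-row form of [9, Lemma 5]. The latter draws the weights independently, and prescribing them changes only $o(n)$ rows.

**Test rows.** Let $\Pi$ consist of $\lfloor\theta n\rfloor$ weight-one rows independent of $M$. Each one that hits a decoded column of $M$ is wasted. Hence, given $M$, the waste $R(M+\Pi)$ is at least a $\mathrm{Bin}(\lfloor\theta n\rfloor,z(M))$ variable. For fixed $\theta,\varepsilon>0$, it follows that
$$\theta z(M)\le R(M+\Pi)/n+\varepsilon\tag{3}$$
except with exponentially small probability.

**Lemma 1.** Fix $W$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$, every matrix of at most $2n$ independent rows with prescribed weights at most $W$ and weight polynomial $\Lambda$ satisfies
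$$P\big(|R/n-\rho(\Lambda)|>\varepsilon\big)\le e^{-cn}.$$

*Proof.* For $\lambda\ge0$ we have $e^{-\lambda}+(1-u)\lambda\ge1-H(u)$, with equality at $u=1-e^{-\lambda}$. So the maximum in (2) is at least $1+\rho(\Lambda)$. Conversely, put $\lambda=\Lambda'(u)$ and $x=1-e^{-\lambda}$. Convexity of $\Lambda$ gives
$$e^{-\lambda}+\Lambda(u)+(1-u)\lambda\le e^{-\lambda}+\Lambda(x)+(1-x)\lambda=1+\Lambda(x)-H(x).$$
Thus $E[R]/n-\rho(\Lambda)\to0$. The convergence is uniform, because the coefficients of $\Lambda$ range over a compact set. Replacing a row changes $R$ by at most one, so McDiarmid's inequality finishes the proof. ∎

The next lemma handles large weights by Odlyzko's argument [16]. Put
$$\kappa(W,\eta)=\sup_{d>W}e^2d^{3/2}e^{-\eta d},$$
which tends to zero as $W\to\infty$.

**Lemma 2.** Let $V$ be a subspace of codimension at least $\eta n$, and let $r$ be dense or of weight greater than $W$. For large $n$ and every column $v$,
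$$P(r\in V,\ r_v\ne0)\le\kappa(W,\eta)/n,\qquad P(r\in V)\le\kappa(W,\eta).$$

*Proof.* A dense row lies in $V$ with probability at most $q^{-\eta n}$, which suffices.

Now let $r$ have independent coordinates, each zero with probability $1-p$ and otherwise uniform on the non-zero elements, where $p\le1-1/q$. No value has probability above $1-p$. On $V$, at least $\eta n$ coordinates are determined by the remaining ones. Therefore
$$P(r\in V)\le(1-p)^{\eta n},\qquad P(r\in V,\ r_v\ne0)\le p(1-p)^{\eta n-1}.\tag{4}$$
Take $p=d/n$ and condition on the weight being $d$, an event of probability at least $e^{-d}d^d/d!\ge1/(e\sqrt d)$. This gives the first bound. Summing it over $v$ gives the second. ∎

### A. Partial decoding with little waste

By Lemma 1, small waste requires $\Lambda$ to stay essentially below $H$. We will see that decoding a fraction $x$ requires $\Lambda$ to touch $H$ at $x$ or beyond. We therefore look for the fewest rows that achieve such a contact.

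The function $h(u)=H(u)/u^2$ is strictly convex. Write its tangent at $x$ as $a_2(x)+a_3(x)u$, so that
$$a_3(x)=h'(x),\qquad a_2(x)=h(x)-xh'(x),\qquad t(x):=a_2(x)+a_3(x).$$
Then
$$a_2(x)u^2+a_3(x)u^3\le H(u)\quad\text{on }[0,1],\text{ with equality only at }u=0\text{ and }u=x.\tag{5}$$

**Lemma 3.**

(i) For each $\xi\in(0,1/2)$ there is $C$ with the following property for all small $\varepsilon$. If a weight polynomial satisfies $\Lambda\le H+\varepsilon$ on $[0,1]$, and $\Lambda(x)\ge H(x)-\varepsilon$ at some $x\in[\xi,1-\xi]$, then $\Lambda(1)\ge t(x)-C\sqrt\varepsilon$.

(ii) The function $g(x)=x(1-t(x))$ has its unique maximum at $x_*$, and $g(x_*)=1-\alpha$.

*Proof.* (i) The function $f(u)=\Lambda(u)/u^2$ is convex on $(0,1]$, since $u^{d-2}$ is convex for every integer $d\ge1$. With $s=\sqrt\varepsilon$,
$$\Lambda(1)=f(1)\ge f(x)+(1-x)\frac{f(x)-f(x-s)}s\ge h(x)+(1-x)h'(x)-O(s+\varepsilon/s).$$

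(ii) Substituting the definition of $H$ gives
$$g(x)=(1-x)(2h(x)-1),\qquad g'(x)=1-\frac{2(2h(x)-1)}x.$$
By its power series, $(2h(x)-1)/x$ increases strictly from $1/3$ to $1$. So $g$ is maximal exactly where $2h(x)-1=x/2$. This is the equation defining $x_*$, and it gives $g(x_*)=x_*(1-x_*)/2$. ∎

Numerically, $a_2(x_*)\approx0.4135$, $a_3(x_*)\approx0.3917$ and $t(x_*)\approx0.8052$.

Take three independent sequences of rows, of weights two, three and one. Let $M(i,j,k)$ consist of their first $i$, $j$ and $k$ rows, respectively. Put $I=\lfloor a_2(x_*)n\rfloor$ and $K=\lceil\sqrt n\rceil$.

**Theorem 1.** Let $b=b(n)$ be integers with $b\to\infty$ and $b=o(n)$. For every $\gamma\in(0,1/4)$ there is $\delta\in(0,\gamma)$ such that the following holds. Choose integers $j$ and $k$ independently and uniformly subject to
$$a_3(x_*)n\le j<a_3(x_*+\delta)n,\qquad0\le k<K.$$
With probability at least $1-2\gamma-o(1)$, some $i<I$ satisfies
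$$z(M(i,j,k))\ge x_*-\gamma\qquad\text{and}\qquad R(M(i,j,k))<b.$$

*Proof.* See the Appendix.

### B. The waste forced by partial decoding

The moment $i$ in Theorem 1 is random. If the number of rows is fixed in advance, much more waste is unavoidable.

**Theorem 2.** For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for large $n$. If $M$ has at most $(1-\eta)n$ independent rows of prescribed types and $E[z(M)]\ge\eta$, then $E[R(M)]\ge c\sqrt n$.

*Proof.* All constants below depend only on $\eta$.

*Step 1: some small weight is common.* Choose $W_0$ with $\kappa(W_0,\eta)\le\eta/2$. Suppose that column $v$ is decoded, but no row of prescribed weight at most $W_0$ touches it. Then some other row $r$ has $r_v\ne0$ and lies in the span of $e_v$ and the remaining rows. By Lemma 2 and a union bound over $r$, this has probability at most $\eta/2$.

The rows of weight at most $W_0$ therefore touch at least $\eta n/2$ columns on average. Hence some weight $d\le W_0$ is prescribed for at least $\eta n/(2W_0^2)$ rows.

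Choose $W\ge W_0$ with $\kappa(W,\eta/2)\le\eta^d/8$. Call a row *light* if its prescribed weight is at most $W$, and *heavy* otherwise. A column is *free* if no light row touches it.

To *plant* a row of weight $d$, choose a uniform free column, called its *pivot*, then $d-1$ other columns uniformly, and then uniform non-zero coefficients. If there is no free column, add an ordinary row of weight $d$ instead. Planted rows count as light.

*Step 2: planting is hard to detect.* Let $B$ be $M$ with at most $\sqrt n$ rows of weight $d$ omitted, and let $m_d$ be the number of such rows that remain. Let $F$ count the free columns of $B$. For each row $r$ of weight $d$, let $y(r)$ count the columns touched by $r$ and by no other light row. Put $Y=\sum_ry(r)$.

Generate a second matrix like $B$, but plant its last row of weight $d$, and then shuffle the rows of weight $d$. Wherever $F>0$, its density relative to the law of $B$ is
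$$\psi=\frac1{m_d}\sum_r\frac nd\cdot\frac{y(r)}{F+y(r)}\ \ge\ \frac{nY}{d\,m_d(F+d)}.$$
Direct counting gives
$$E[F]\ge n(1-W/n)^n,\qquad E[Y]=\frac{d\,m_d}{n-d}E[F],$$
so both means are of order $n$. Resampling a row changes $F$ and $Y$ by at most $2W$, so both variances are $O(n)$. The total variation distance between the two laws is therefore
$$E[(1-\psi)_+]=O\big(E[\,|Y-EY|+|F-EF|+1\,]/n\big)\le C/\sqrt n.$$

Let $\ell=\lfloor c_0\sqrt n\rfloor$, where $0<c_0\le1$ and $Cc_0\le\eta^d/8$. Let $A$ be $M$ with $\ell$ rows of weight $d$ omitted, and obtain $A'$ by planting $\ell$ rows in $A$, one after another.

Planting is a Markov kernel, so it does not increase total variation distance. By induction, $A'$ and $M$ are within distance $C\ell/\sqrt n$, up to the order of their rows. Jensen's inequality now gives
$$E[z(A')^d]\ge E[z(M)^d]-\eta^d/8\ge7\eta^d/8.$$

*Step 3: counting waste in two ways.* Let $U$ consist of $\ell$ new ordinary rows of weight $d$, and put $N=A'+U$. A row of $U$ supported on decoded columns of $A'$ is wasted. Hence
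$$E[R(N)]\ge\ell\,(7\eta^d/8-o(1)).\tag{6}$$

On the other hand, $R(N)$ is at most $R(A+U)$ plus the number of planted rows that take part in a linear dependency of $N$. Since $A$ has linearly many free columns whp, all planted rows have pivots whp. A dependency involving a planted row must involve a second row that touches its pivot.

This second row is a later planted row or a row of $U$ with probability $O(\ell/n)$. Otherwise it is a heavy row that touches the pivot and lies in the span of the other rows of $N$. Each heavy row is independent of those rows and of the pivot. By Lemma 2, this case has probability at most $\kappa(W,\eta/2)\le\eta^d/8$.

As $A+U$ has the law of $M$, we obtain
$$E[R(N)]\le E[R(M)]+\ell\,(\eta^d/8+o(1)).$$
Together with (6), this gives $E[R(M)]\ge\ell\eta^d/2$ for large $n$. ∎

## V. Tuning Scheme

We first bound the ADD of every scheme, and then construct schemes that meet the bound. For a cutoff $W$, let $\Lambda_m$ be the weight polynomial of the light rows of $M_m$, that is, those whose type is a weight at most $W$.

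**Lemma 4.** For all $\eta,\varepsilon\in(0,1)$ there is $W$ such that every scheme with overhead $o(n)$ has the following property whp. For each $m\le(1-\eta)n$, we have $\Lambda_m\le H+\varepsilon$ on $[0,1]$, and some $x_m\in[0,1]$ satisfies
$$z_m\le x_m+\varepsilon,\qquad\Lambda_m(x_m)\ge H(x_m)-\varepsilon.$$

*Proof.* Put $\theta=\min(\eta,\varepsilon)/2$ and $\tau=\theta\varepsilon/5$. Choose $W$ with $\kappa(W,\eta/2)\le\tau/2$.

Draw in advance the test rows $\Pi$ and a list of rows of each weight $d\le W$. The scheme takes its light rows from these lists in order. For $m\le n$, the light part of $M_m$ is then one of at most $(n+1)^W$ matrices $L$, each specified by its prefix lengths. Whp, the estimate of Lemma 1 holds with error $\tau$ for all the matrices $L$ and $L+\Pi$ at once.

Let $r_1,r_2,\dots$ be the heavy rows in the order sent. Condition on the lists, on $\Pi$ and on the scheme's internal randomness. Fix $L$, and consider indices $j$ at most $(1-\eta)n$ minus the number of rows of $L$. Given the earlier heavy rows, Lemma 2 shows that $r_j$ lies in the span of $L,\Pi,r_1,\dots,r_{j-1}$ with probability at most $\tau/2$. By Azuma's inequality and a union bound, whp this happens for at most $\tau n$ indices, for every $L$.

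Combining these estimates with (3), we find that whp, for all $m\le(1-\eta)n$,
$$\theta z_m\le\max_u\{\theta u+\Lambda_m(u)-H(u)\}+3\tau.\tag{7}$$
Also, $R(M_m)\le T-n\le\tau n$ whp by Markov's inequality, so $\Lambda_m\le H+2\tau$.

Let $x_m$ attain the maximum in (7). Then $z_m\le x_m+5\tau/\theta=x_m+\varepsilon$. Since $z_m\ge0$, we also get $\Lambda_m(x_m)-H(x_m)\ge-\theta-3\tau\ge-\varepsilon$. ∎

**Theorem 3.** Every scheme with overhead $o(n)$ has $\mathrm{ADD}\ge(\alpha-o(1))n$.

*Proof.* The idea is that after the first contact with $H$, the weight polynomial can hardly grow anywhere away from $u=1$.

Fix $\eta\in(0,0.1)$ and choose $\xi\in(0,\eta)$ with $H(1-\xi)>1-\eta/2$. Take a small $\varepsilon<\eta/2$, and work on the event of Lemma 4. All indices $m$ below are at most $(1-\eta)n$. Since $H(x_m)\le\Lambda_m(1)+\varepsilon\le1-\eta/2$, we have $x_m\le1-\xi$.

Let $m_1$ be the first index with $x_{m_1}\ge\xi$. If there is none, (8) below is immediate. For $m\ge m_1$, write
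$$\Lambda_m(u)-\Lambda_{m_1}(u)=\sum_dc_du^d,\qquad c_d\ge0,\quad\sum_dc_d\le1.$$
Evaluating at $x_{m_1}$ shows that $\sum_dc_d\xi^d\le2\varepsilon$. With $s=\ln(1-\xi)/\ln\xi\in(0,1)$, Hölder's inequality gives
$$\sum_dc_d(1-\xi)^d=\sum_dc_d(\xi^d)^s\le(2\varepsilon)^s.$$
Thus $\Lambda_{m_1}(x_m)\ge H(x_m)-\varepsilon'$, where $\varepsilon'=\varepsilon+(2\varepsilon)^s$.

If $x_m\ge\xi$, Lemma 3(i) gives $m_1/n\ge\Lambda_{m_1}(1)\ge t(x_m)-C\sqrt{\varepsilon'}$. By Lemma 3(ii),
$$x_m(1-m_1/n)\le1-\alpha+C\sqrt{\varepsilon'}.$$
This also holds if $x_m<\xi$, because $\xi<1-\alpha$. There are at most $n-m_1$ indices $m\ge m_1$. Summing over them, and bounding $z_m$ by one after time $(1-\eta)n$, we obtain
$$\frac1n\sum_{m<n}z_m\le1-\alpha+C\sqrt{\varepsilon'}+\xi+\varepsilon+\eta+o(1).\tag{8}$$
Take expectations and use (1). Then let $n\to\infty$, $\varepsilon\to0$ and $\eta\to0$, in this order. ∎

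**The scheme.** With $j$ and $k$ as in Theorem 1, the sender transmits:

1. $k<\lceil\sqrt n\rceil$ packets of weight one;
2. $j\approx0.392n$ packets of weight three;
3. at most $I\approx0.413n$ packets of weight two;
4. dense packets until the generation is decoded.

It remains to choose the moment of the switch to dense packets.

**Theorem 4.** Let $b=o(n)$. If $b\to\infty$, an adaptive switch gives overhead at most $b$ and $\mathrm{ADD}\le(\alpha+o(1))n$. If $b/\sqrt n\to\infty$, a precomputed switch does the same.

*Proof.* Fix $\gamma\in(0,1/4)$. The sparse phases end by a deterministic time $m_0=(t(x_*)+O(\gamma))n$. We show in both cases that the overhead is at most $b$, and that $z_{m_0}\ge x_*-\gamma$ with probability at least $1-2\gamma-o(1)$. For small $\gamma$, (1) and Lemma 3(ii) then give $\mathrm{ADD}\le(\alpha+O(\gamma)+o(1))n$. Letting $\gamma\to0$ sufficiently slowly proves the theorem.

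*Adaptive switch.* Switch as soon as the waste reaches $\lfloor b\rfloor-2$, or when phase 3 is exhausted. The overhead is at most $b$. Theorem 1, with $\lfloor b\rfloor-2$ in place of $b$, gives the claim about $z_{m_0}$.

*Precomputed switch.* Apply Theorem 1 with $K$ in place of $b$. Fix values $j,k$ for which its event has at least the average probability, and write $R_i=R(M(i,j,k))$.

Each $R_i$ has variance $O(n)$. Since $R_0<K$ with probability bounded away from zero, Chebyshev's inequality gives $E[R_0]=O(\sqrt n)$. Let $i_*$ be the largest $i\le I$ with $E[R_i]\le b/2$, and switch after $i_*$ packets of weight two. The overhead is at most $b/2+2\le b$.

If $i_*=I$, the claim about $z_{m_0}$ follows from Theorem 1. Otherwise $E[R_{i_*}]>b/2-1$, so $R_{i_*}\ge K$ whp. The index supplied by Theorem 1 then precedes $i_*$, and the claim follows again. ∎

## VI. Results

Combining the preceding theorems answers the question of Section I.

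**Theorem 5.** Fix $q$, and let $2\le b=b(n)=o(n)$. In the model of Section III, the infimum of $\mathrm{ADD}/n$ over schemes with overhead at most $b$ has the following limits.

| Overhead budget | Precomputed schemes | All schemes |
|---|---|---|
| $b\to\infty$ and $b=o(\sqrt n)$ | $1$ | $\alpha\approx0.8811$ |
| $b/\sqrt n\to\infty$ | $\alpha$ | $\alpha$ |

For precomputed schemes, the limit is $1$ whenever $b=o(\sqrt n)$, including bounded $b$.

*Proof.* The entries $\alpha$ follow from Theorems 3 and 4.

Consider a precomputed scheme with $b=o(\sqrt n)$, and let $m\le(1-\eta)n$. We have $E[R(M_m)]\le b$. By Theorem 2 and Markov's inequality, the conditional mean of $z_m$ given the type sequence is at least $\eta$ with probability at most $b/(c\sqrt n)$. So $E[z_m]\le\eta+o(1)$, and (1) gives $\mathrm{ADD}\ge(1-2\eta-o(1))n$. Dense coding gives the matching upper bound. ∎

The optimal scheme decodes about 61% of the generation after about $0.805n$ packets, and the rest at the end. The saving over RLNC is about 11.9%. In particular, a saving of 21% cannot persist for large $n$ if the relative overhead tends to zero. This asymptotic statement does not assess the simulations of [1] at $n\le64$.

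The next corollary shows that both tuning and exact weights are needed. In particular, the two SNC models used in [1] give different answers to our question.

**Corollary 1.** In each of the following cases, overhead $o(n)$ forces $\mathrm{ADD}\ge(1-o(1))n$.

(i) The packet types are independent and identically distributed.

(ii) Each packet has independent coefficients as in (4), with a density $p\le1-1/q$ that may be tuned adaptively.

*Proof.* By (1), it suffices to show that $E[z_m]\to0$ for $m=\lfloor(1-\eta)n\rfloor$ and each fixed $\eta$.

(i) Apply Lemma 4 with $\eta/2$, and put $m'=\lfloor(1-\eta/2)n\rfloor$. By the law of large numbers, $\Lambda_m\le(1-\eta/2)\Lambda_{m'}+o(1)$ whp. Hence
$$H(x_m)-\varepsilon\le(1-\eta/2)(H(x_m)+\varepsilon)+o(1).$$
It follows that $x_m^2/2\le H(x_m)\le4\varepsilon/\eta+o(1)$. Now let $\varepsilon\to0$.

(ii) A packet with $np\le W$ is zero with probability at least $e^{-W}-o(1)$. So the expected number of such packets among the first $n$ is $o(n)$.

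Place the test rows first, with $\theta\le\eta/2$. Their expected waste is at most $\theta^2n/2$. By (4), each packet with $np>W$ is then wasted with probability at most $e^{-\eta W/2}$. Thus
$$\theta E[z_m]\le\theta^2/2+e^{-\eta W/2}+o(1).$$
Let $W\to\infty$ and then $\theta\to0$. ∎

**Corollary 2.** Suppose that each packet is delivered independently with a known, fixed probability $s>0$, and count delay and overhead in delivered packets. Then Theorem 5 still holds, and the adaptive scheme needs only one instantaneous feedback signal.

*Proof.* The delivered packets form a scheme in the sense of Section III, which is precomputed if the transmitted one is. This gives the lower bounds.

For the precomputed construction, replace each sparse phase of length $N$ by one of length $\lceil(N+b/10)/s\rceil$. Whp at least $N$ packets arrive. Each surplus packet adds at most one to the waste, so the overhead is at most $b/2+3b/10+O(\sqrt n)\le b$.

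For the adaptive construction, choose the lengths of phases 1 and 2 uniformly from the ranges of Theorem 1 scaled by $1/s$. The delivered counts lie in the original ranges whp. Since $\sum_NP(\mathrm{Bin}(N,s)=k)=1/s$ for every $k$, their laws are within $o(1)$ of uniform in total variation. Allow $\lceil(I+n^{2/3})/s\rceil$ transmissions in phase 3, and let the receiver signal when its waste reaches $\lfloor b\rfloor-2$. The proof of Theorem 4 then applies. ∎

## VII. Conclusion

For constrained SNC with large generations and Gaussian elimination, tuning can lower the ADD to about $0.8811n$ without lowering the asymptotic throughput, and no further. The gain comes from a single abrupt decoding event. A sender that observes this event needs only a slowly growing overhead budget, while a sender that must predict it faces a threshold of order $\sqrt n$.

We have not determined the optimal ADD when the overhead is a constant multiple of $\sqrt n$ or of $n$, nor the rate of convergence in $n$.

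## Appendix: Proof of Theorem 1

When a fraction $z$ is decoded, rows of weights two and three are wasted at rates close to $z^2$ and $z^3$. The ratio of these rates is fixed by the slope of the threshold curve $(a_2(x),a_3(x))$. We use this to show that almost all of the first wasted packets arrive when $z$ is already close to $x_*$.

Let $j_0\le j<j_1$ be the range of $j$, and put $\omega=(1-1/b)^R$. Let $\pi_d(M)$ be the probability that a fresh row of weight $d$ lies in $\mathrm{Row}(M)$. If adding such a row changes $\omega$ to $\omega'$, then
$$E[\omega-\omega'\mid M]=\omega\pi_d/b.\tag{9}$$
We have $\pi_2\ge z^2-1/n$. Telescoping (9) in $i$ therefore gives, for all $j$ and $k$,
$$\sum_{i<I}E[\omega z^2]\le b+1,\tag{10}$$
where the terms are evaluated at $M(i,j,k)$. For a function $f$ of the matrix, let $\langle f\rangle$ be the average of $\sum_{i<I}E[\omega f]$ over $j_0\le j<j_1$ and $0\le k<K$.

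**Step 1: an upper bound on $z$.** Let $\Lambda_*(u)=a_2(x_*)u^2+a_3(x_*)u^3$. By (5), the maximizers of $\Lambda_*(u)+\theta u-H(u)$ can accumulate only at $0$ and $x_*$ as $\theta\downarrow0$. Hence
$$\limsup_{\theta\downarrow0}\rho(\Lambda_*+\theta u)/\theta\le x_*.$$
The weight polynomial of $M(I,j_1,K)$ is at most $\Lambda_*+O(\delta)+o(1)$. Choose $\theta$ small and then $\delta$ small, with $a_2(x_*+\delta)>0$. Lemma 1 and (3) show that, except with exponentially small probability,
$$z\le x_*+\gamma^2\tag{11}$$
for this matrix, and hence for all its row submatrices.

**Step 2: the two sides of the threshold.** Fix $a$ with $a_2(x_*+\delta)<a<a_2(x_*)$, and put $i=\lfloor an\rfloor$. We claim that, uniformly in $k\le K$,
$$E[\omega(i,j_1,k)]\to0,\qquad E[\omega(i,j_0,k)]\to1.\tag{12}$$

The polynomial $au^2+a_3(x_*+\delta)u^3$ exceeds $H$ at $u=x_*+\delta$. By Lemma 1, the waste at $j_1$ is of order $n$ whp. As $b=o(n)$, the first limit follows.

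For the second limit, since $b\to\infty$, it suffices to show that the waste of $M=M(i,j_0,K)$ is bounded in probability. Let $S$ be the set of rows that lie in the span of the other rows. Then $R(M)\le|S|$, and every column touched by $S$ is touched at least twice by $S$.

First we show that $E|S|=o(n)$. By (5) and Lemma 1, the expected waste is still $o(n)$ after adding $\varepsilon n$ rows of each of the weights two and three, for small fixed $\varepsilon$. Thus $E[\pi_d(M)]=o(1)$ for $d=2,3$. Each row of weight $d$ belongs to $S$ with probability at most $E[\pi_d(M)]$, and only $K$ rows have weight one.

Next we count small candidates for $S$. For any $u>0$, the number of row sets of total weight $s$ is at most
$$u^{-s}(1+u)^K(1+u^2)^i(1+u^3)^{j_0}\le u^{-s}\exp(Ku+anu^2+nu^3).$$
Among $s$ independent uniform columns, the probability that no column occurs exactly once is at most
$$s!\,(nu)^{-s}(e^u-u)^n\le s!\,(nu)^{-s}\exp(nu^2e^u/2).$$
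Conditioning on distinct columns within each row costs a factor at most $(1-3/n)^{-n}=O(1)$.

Take $u=\sqrt{s/n}$. The expected number of row sets of total weight $s$ that touch no column exactly once is then at most
$$O(\sqrt s)\exp\big(2\sqrt s-s(1-a-u-e^u/2)\big).$$
Since $a<1/2$, there are $c,\varepsilon_0>0$ for which this is $O(e^{-cs})$ whenever $s\le\varepsilon_0n$. Together with $E|S|=o(n)$, this shows that $|S|$ is bounded in probability, proving (12).

Now telescope (9) in $j$, and apply (12) and Fatou's lemma. Uniformly in $k$,
$$\sum_{j_0\le j<j_1}\sum_{i<I}E[\omega\pi_3]=b\sum_{i<I}E[\omega(i,j_0,k)-\omega(i,j_1,k)]\ge bn\big(a_2(x_*)-a_2(x_*+\delta)-o(1)\big).$$
Since $a_2'(x)=-xa_3'(x)$ and $a_3'>0$, dividing by $j_1-j_0$ gives
$$\langle\pi_3\rangle\ge(x_*-o(1))\,b.\tag{13}$$

**Step 3: replacing $\pi_3$ by $z^3$.** Fix $i,j$. In this step only, index all quantities by $k$, and put $\Delta_k=z_{k+1}-z_k$.

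Let $v_1,v_2,v_3$ be the columns of the next three rows of weight one. They are distinct with probability at least $1-3/n$, and can then serve as the support of a fresh row of weight three. Suppose that this row lies in the current row space, but its columns are not all decoded. Its last undecoded column $v_l$ then becomes decoded once the rows at $v_1,\dots,v_{l-1}$ are added. As $v_l$ is uniform and independent of those rows,
$$\pi_3\le z_k^3+3/n+E\big[(z_{k+1}-z_k)+(z_{k+2}-z_k)\mid M(i,j,k)\big].$$
Using $\omega_k\le2\omega_{k+1}$, we get
$$\sum_{k<K}E[\omega_k(\pi_3-z_k^3)]\le\frac{3K}n+4\sum_{k\le K}E[\omega_k\Delta_k].\tag{14}$$

A weight-one row that hits a decoded column leaves $z$ unchanged and multiplies $\omega$ by $1-1/b$. Any other weight-one row leaves $\omega$ unchanged. Therefore
$$E[\omega_k\Delta_k]=E[\omega_{k+1}z_{k+1}-\omega_kz_k]+E[\omega_kz_k^2]/b.$$
Sum over $k\le K$ and $i<I$. By (10) and the Cauchy–Schwarz inequality, the result is at most
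$$\sqrt{n(b+1)}+(K+1)(b+1)/b.$$
Summing (14) over $i$ and dividing by $K$ thus gives $\langle\pi_3\rangle\le\langle z^3\rangle+O(\sqrt b)$. By (13),
$$\langle z^3\rangle\ge(x_*-o(1))\,b.\tag{15}$$

**Step 4: conclusion.** Let $G$ be the event $z\ge x_*-\gamma$. Whenever (11) holds,
$$z^3\le(x_*-\gamma)z^2+(\gamma+\gamma^2)z^2\mathbf 1_G.$$
The exceptions to (11) contribute $o(1)$ to $\langle z^3\rangle$. So (10) and (15) imply
$$\langle z^2\mathbf 1_G\rangle\ge(1-\gamma-o(1))\,b.$$

Let $\sigma$ be the first $i$ at which $G$ holds. Once $G$ holds, it holds for all larger $i$. Telescoping (9) from $\sigma$ onward gives
$$\langle z^2\mathbf 1_G\rangle\le b\,E[\omega(\sigma,j,k);\ \sigma<I]+1,$$
where the expectation includes the choice of $j$ and $k$. This expectation is therefore at least $1-\gamma-o(1)$.

If the event of the theorem fails, then either $\sigma\ge I$ or $\omega(\sigma,j,k)\le1/e$. The failure probability is thus at most $(\gamma+o(1))/(1-1/e)\le2\gamma+o(1)$. ∎
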